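\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{assumption}{\indent Assumption}
\newtheorem{lemma}{\indent Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\def\R{\mathbb{R}} \def\E{\mathbb{E}} \def\P{\mathbb{P}}
\def\EG{\overline{\mathbb{E}}} \def\PG{\overline{\mathbb{P}}}
\def\1{{\bf 1}} \def\a{\alpha} \def\e{\epsilon} \def\uy{\underline{y}}
\def\bx{{\mathbf x}} \def\bw{{\mathbf w}} \def\bz{{\mathbf z}} \def\bg{{\mathbf g}}
\def\bh{{\mathbf h}} \def\bq{{\mathbf q}} \def\be{{\mathbf e}}
\def\bu{{\mathbf u}} \def\bv{{\mathbf v}}

\begin{document}
\title{Geometric Convergence or Exponential Blow-Up:\\
Push-Sum Optimization on Random Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic gradient-push and its gradient-tracking version, Push-DIGing, when the directed communication graphs are drawn independently at random. Their stability is governed by the exponent $\gamma$ of the lower tail of the push-sum weights. Our main result is that, if $\gamma<1$, every sufficiently small constant stepsize $\a$ sends the iterates of all nodes to infinity with probability 1, at the exponential rate $\a^{\gamma+o(1)}$. This happens on every smooth strongly convex problem whose gradient noise is nondegenerate and has a multiplicative part, however weak. If $\gamma>1$, both methods are stable, and Push-DIGing with exact gradients converges geometrically. Every half-duplex network has $\gamma<1$ unless it satisfies an exact balance condition.
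\end{abstract}

\section{Introduction}
We consider $n$ nodes that jointly minimize a sum of strongly convex functions, each known to one node, by sending messages over one-way links that change with time. The standard tool for this task is the push-sum protocol \cite{kempe}. A node holds a numerator and a weight, splits both among its out-neighbors, and uses their ratio as its estimate.

Push-sum was brought to optimization in \cite{tsianos}, and to optimization over time-varying graphs in \cite{NO1}. In \cite{NO2}, Nedi\'c and Olshevsky showed that stochastic gradient-push has bounded iterates and an $O((\ln t)/t)$ rate on smooth strongly convex problems. They asked under what conditions a geometric rate is possible. Such a rate was later obtained by Push-DIGing \cite{NOS}, which adds gradient tracking and uses a small constant stepsize.

These results assume that the graphs are jointly strongly connected over windows of a fixed length, which keeps the weights away from zero. Related deterministic conditions underlie the later analyses \cite{assran,spiridonoff}. They typically fail when nodes wake up or access a channel at random. For averaging, this failure is harmless \cite{benezit,RGLT}. One might expect that for optimization it calls, at worst, for a smaller stepsize.

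Our main result is that small stepsizes do not help. Suppose that the smallest weight is below $\e$ with probability $\e^{\gamma+o(1)}$. If $\gamma<1$ and the gradient noise is nondegenerate, both methods diverge exponentially, on almost every sample path, for \emph{every} small stepsize. We determine the order of the growth rate, and we also treat the diminishing stepsize of \cite{NO2}. The threshold is sharp: both methods are stable when $\gamma>1$. The unstable case is not exotic. It includes the protocol in which a random node pushes to a random neighbor, on any connected graph that is not regular.

The closest earlier work is \cite{RG,RGL}. Its authors observe that the deterministic analysis of subgradient-push breaks down on random graphs, and they prove a sublinear rate for a modified method. To our knowledge, exponential instability at arbitrarily small stepsizes has not been shown before for these methods, nor has geometric convergence of Push-DIGing with weights that are not bounded below. Power tails of random linear recursions go back to \cite{kesten}. Lyapunov exponents that scale as a fractional power of a small parameter are known for certain products of positive $2\times2$ matrices \cite{DH,GGG}. Our recursion is nonlinear and has terms of both signs, and most of our effort goes into controlling cancellations.

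Section~\ref{sec:results} states the model and the results. They are proved in Sections~\ref{sec:p1}--\ref{sec:p3}, and Section~\ref{sec:concl} lists the questions that remain.

\noindent{\bf Notation}: Vectors in $\R^d$ are in boldface. An array $\bv=(\bv_1,\ldots,\bv_n)$ of such vectors has average $\bar\bv$ and norm $|\bv|_1=\sum_i\|\bv_i\|$, where $\|\cdot\|$ is Euclidean. Matrices act on the node index. We write $\1$ for the vector of ones and $1\{\cdot\}$ for an indicator. Positive constants $C,c$ may change from line to line. They depend on the network and on the constants in our assumptions, but not on the stepsize, the time, or the iterates.

\section{Problem, Algorithms and Main Results}\label{sec:results}
The nodes seek the minimizer $\bz^*$ of $F(\bz)=\sum_{i=1}^nf_i(\bz)$ over $\R^d$, where $n\ge2$. At time $t$ they communicate over a directed graph $G(t)$ that contains all self-loops. Let $d_j(t)$ be the out-degree of $j$, counting its self-loop. Set $A_{ij}(t)=1/d_j(t)$ if $j\to i$ is an edge of $G(t)$, and $A_{ij}(t)=0$ otherwise.

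\begin{assumption}\label{as:graph}
The graphs $G(t)$ are independent and identically distributed. The union of the graphs in their support ${\cal G}$ is strongly connected.
\end{assumption}

At time $t$, node $i$ can evaluate an unbiased estimate $\bg_i(\cdot,\xi_i(t))$ of $\nabla f_i$. The samples $\xi_i(t)$ are independent of one another and of the graphs, and their laws do not depend on $t$. Fix $\beta\in\{0,1\}$. For $t\ge1$ the updates are
\begin{equation}\label{eq:alg}
\begin{aligned}
\bw(t)&=A(t)\bx(t-1),\qquad y(t)=A(t)y(t-1),\\
\bz_i(t)&=\bw_i(t)/y_i(t),\qquad \bg_i(t)=\bg_i(\bz_i(t),\xi_i(t)),\\
\bh(t)&=\bg(t)+\beta\big(A(t)\bh(t-1)-\bg(t-1)\big),\\
\bx(t)&=\bw(t)-\a(t)\bh(t),
\end{aligned}
\end{equation}
with $y(0)=\1$, $\bh(0)=\bg(0)=0$, and deterministic $\bx(0)$. The choice $\beta=0$ gives stochastic gradient-push \cite{NO2}. The choice $\beta=1$ gives Push-DIGing \cite{NOS}, run with sampled gradients.

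\begin{assumption}\label{as:smooth}
Each $\bg_i(\cdot,\xi)$ is $L$-Lipschitz, with $L\ge1$, and is the gradient of a $\mu$-strongly convex function, with $\mu>0$. There is a $\nu\ge0$ such that $\|\bg_i(\bz^*,\xi)-\beta\nabla f_i(\bz^*)\|\le L\nu$ for all $i$ and $\xi$.
\end{assumption}

A geometric rate can be hoped for when $\nu=0$, a case that includes Push-DIGing with exact gradients. For the divergence result, we also require that the noise does not concentrate.

\begin{assumption}\label{as:noise}
There are $C_0,\kappa>0$ such that, for all $i$, $\bv$, $\eta>0$, and all $\bu$ with $\nu+\|\bu-\bz^*\|>0$,
\[
\P\big(\|\bg_i(\bu,\xi_i(t))-\bv\|\le\eta(\nu+\|\bu-\bz^*\|)\big)\le C_0\eta^\kappa .
\]
If $\nu=0$, then $\bar\bx(0)\ne\bz^*$.
\end{assumption}

The noise may be arbitrarily weak. For any smooth strongly convex $f_i$ and any small $\e>0$, we can take
\[
\bg_i(\bu,\xi)=\nabla f_i(\bu)+\e\xi'(\bu-\bz^*)+\e\nu\xi''\bv_0 ,
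\]
where $\bv_0$ is a unit vector and $\xi',\xi''$ are independent and uniform on $[-1,1]$. Any $\nu>0$ is allowed here, and so is $\nu=0$ when $\beta=1$. This noise has the linear growth permitted in the remark that closes Section~IV of \cite{NO2}. The assumptions also hold for the estimation problem $f_i(\theta)=p_i(\theta-u_i)^2$ of \cite{NO2}, if $p_i$ and $u_i$ are observed through independent bounded measurements with bounded densities, those of $p_i$ being bounded below by a positive number.

Let $\uy(t)=\min_iy_i(t)$. The \emph{tail exponent} of the network is
\begin{equation}\label{eq:gamma}
\gamma=\lim_{\e\to0}\frac{\ln\sup_t\P(\uy(t)\le\e)}{\ln\e}.
\end{equation}
We will see that the limit exists in $(0,\infty]$. It depends only on the law of the graphs. We can now state our main result.

\begin{theorem}\label{thm:div}
Let Assumptions \ref{as:graph}--\ref{as:noise} hold and let $\gamma<1$.

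(a) Let $\beta\in\{0,1\}$ and $\a(t)=\a$. For every sufficiently small $\a>0$, we have with probability 1, for all $i$,
\[
\Lambda_-(\a)\le\liminf_{t\to\infty}\frac{\ln\|\bz_i(t)\|}{t}
\le\limsup_{t\to\infty}\frac{\ln\|\bz_i(t)\|}{t}\le\Lambda_+(\a),
\]
where $\Lambda_\pm(\a)$ are positive, deterministic, and both of the form $\a^{\gamma+o(1)}$ as $\a\to0$.

(b) Let $\beta=0$ and $\a(t)=p/t^a$, with $p>0$ and $0<a\le1$. Then with probability 1, for all $i$,
\[
\|\bz_i(t)\|=\exp\big(t^{1-a\gamma+o(1)}\big)\qquad\hbox{as }t\to\infty .
\]
\end{theorem}

Note that the theorem concerns every node and all large times. The iterates do not return to a neighborhood of $\bz^*$ between occasional excursions.

The threshold has a simple explanation. The effective stepsize of node $i$ is $\a/y_i(t)$. About once in $\a^{-\gamma}$ steps, some node is starved of weight for so long that its gradient steps overshoot repeatedly, and the resulting error spreads through the network. Gradient descent needs about $\a^{-1}$ steps to reduce an error by a constant factor. When $\gamma<1$, the errors arrive too often. Our second theorem covers the opposite case and gives a remedy for all networks.

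\begin{theorem}\label{thm:conv}
Let Assumptions \ref{as:graph} and \ref{as:smooth} hold, with $\beta\in\{0,1\}$ and $\a(t)=\a$. Suppose that either

(i) $\gamma>1$, or

(ii) the method is changed so that node $j$ does not transmit at time $t$ if $y_j(t-1)<\sqrt\a$; that is, its edges to other nodes are deleted from $G(t)$.

\noindent Then for every sufficiently small $\a>0$, the sequences $\{\bz_i(t)\}$ are bounded in probability. If $\nu=0$, then with probability 1,
\[
\limsup_{t\to\infty}\frac{\ln\|\bz_i(t)-\bz^*\|}{t}\le-(\mu-o(1))\a\qquad\hbox{for all }i,
\]
where $o(1)$ is deterministic and tends to zero with $\a$.
\end{theorem}

To first order in $\a$, this is the rate of centralized gradient descent. The idea of withholding transmissions at small weights is taken from \cite{RG,RGL}; here the threshold depends only on the stepsize. Our last theorem places familiar networks on the two sides of the threshold. Call a network \emph{half-duplex} if, self-loops aside, no node both sends and receives in any graph of ${\cal G}$.

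\begin{theorem}\label{thm:nets}
Let Assumption \ref{as:graph} hold.

(a) Every half-duplex network has $\gamma\le1$. It has $\gamma<1$ unless every node receives at most one message per step and has equal expected in- and out-degrees.

(b) Let $n\ge3$, and suppose that at each step every node independently sends to one uniformly chosen other node. Then $\gamma=(n-1)\log_2\frac{n-1}{n-2}>1/\ln2$.
\end{theorem}

For example, fix a connected undirected graph, and at each step let one uniformly chosen node send to a uniformly chosen neighbor. If the graph is not regular, some node of maximum degree has a neighbor of smaller degree, and so receives more often than it sends. Hence $\gamma<1$, already for the path on three nodes.

\section{Proof of Theorem \ref{thm:div}}\label{sec:p1}
The upper bounds follow from a Lyapunov function. For the lower bounds, we follow the logarithm of the distance from $\bar\bw(t)$ to $\bz^*$. It changes very slowly, except during rare episodes of small weights. An episode may increase the distance, but it may also cancel most of it. With $\lambda=\sqrt{\ln(1/\a)}$, we show that the noise limits the expected loss from an episode large enough to cause cancellation to $O(\ln\lambda)$. The key step is a surgery on graph sequences. It shows that episodes which gain order $\lambda$ are, up to a constant factor, at least as likely.

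We begin with a normalization. Translate $\bz^*$ to the origin, subtract $\beta\nabla f_i(\bz^*)$ from $\bg_i$, and put $\bq(t)=\bh(t)-\bg(t)$. Then $\sum_i\bq_i(t)=0$ for $t\ge1$, and
\begin{equation}\label{eq:rec}
\begin{aligned}
\bw(t+1)&=A(t+1)\big(\bw(t)-\a(t)\bq(t)-\a(t)\bg(t)\big),\\
\bq(t+1)&=A(t+1)\bq(t)+\beta(A(t+1)-I)\bg(t).
\end{aligned}
\end{equation}
Since $\bq=0$ when $\beta=0$, the stepsize is constant wherever it multiplies $\bq$. With $\be_i=\bw_i-y_i\bar\bw$, we have
\begin{equation}\label{eq:mean}
\begin{aligned}
\bar\bw(t+1)&=\bar\bw(t)-\a(t)\bar\bg(t),\\
\be(t+1)&=A(t+1)\big(\be(t)-\a\bq(t)-\a(t)(\bg(t)-y(t)\bar\bg(t))\big).
\end{aligned}
\end{equation}
Define
\[
m=\nu+\|\bar\bw\|,\quad Z_i=\nu+\|\bz_i\|,\quad Z=\max_iZ_i,\quad D=|\be|_1,\quad Q=\a|\bq|_1 .
\]
The weights sum to $n$, so $\bar\bw$ is a convex combination of the $\bz_i$. Therefore
\begin{equation}\label{eq:basic}
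\|\bg_i(t)\|\le LZ_i(t),\qquad m(t)\le Z(t)\le m(t)+D(t)/\uy(t).
\end{equation}

Write $A(t:s)=A(t)\cdots A(s+1)$, with $A(t:t)=I$. We often use the bound $y_i(t+1)\ge y_i(t)/n$. Let $\pi$ be the smallest probability of a graph in ${\cal G}$. Let $W$ be the word obtained by listing the graphs of ${\cal G}$ and repeating the list $n-1$ times. All entries of the matrix product along $W$ are at least $\delta=n^{-|W|}$. Thus a copy of $W$ leaves all weights at least $\delta$, and it multiplies the norm $|\cdot|_1$ of a zero-sum array by at most $1-\delta$.

The \emph{round} started at $t$ is the interval $[t,\sigma]$, where $\sigma$ is the first time at which $G(t+1),\ldots,G(\sigma)$ contains $W$ as a consecutive block. From any stopping time, the remaining length of a round exceeds $k$ with conditional probability at most $Ce^{-ck}$. Let $H(\e)$ be the probability that $\uy\le\e$ at some time of the round started at $0$. Extend the i.i.d.\ graph sequence to all integer times and set
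\[
Y(t)=\inf_{s\le t}\min_i[A(t:s)\1]_i .
\]
This process is stationary, and $Y(t)\le\uy(t)\le1$ for $t\ge0$.

\begin{lemma}\label{lem:gamma}
The limit \eqref{eq:gamma} exists in $(0,\infty]$ and equals $\lim_{\e\to0}\ln H(\e)/\ln\e$. Moreover, $\E[Y(t)^{-s}]<\infty$ for $0<s<\gamma$.
\end{lemma}
\begin{proof}
Let $\e_1,\e_2<1$. At the first time $\tau$ with $\uy(\tau)\le\e_1$ we have $\uy(\tau)\ge\e_1/n$, so $y(t)\ge(\e_1/n)A(t:\tau)\1$ afterwards. The round started at $0$ ends no later than the one started at $\tau$. Hence $H(\e_1\e_2/n)\le H(\e_1)H(\e_2)$. The function $u\mapsto-\ln H(ne^{-u})$ is therefore nondecreasing and superadditive for $u>\ln n$, and Fekete's lemma gives the limit for $H$. The limit is positive, because reaching $\e$ takes at least $\log_n(1/\e)$ steps.

If a copy of $W$ ends at time $u$, then $A(u:s)\1\ge\delta\1$ for all $s\le u$. Suppose that $Y(t)\le\e$ and that the last such $u\le t$ exceeds $t-k$. Then $\min_i[A(t:s)\1]_i\le\e/\delta$ for some $s\in[u,t]$, and $t$ belongs to the round started at $s$. This proves the second of the bounds
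\[
H(\e)\le Ce^{-ck}+(k+1)\sup_t\P(\uy(t)\le\e),\qquad
\P(Y(t)\le\e)\le Ce^{-ck}+kH(\e/\delta),
\]
and the first is a union bound. Taking $k=\lceil\ln^2\e\rceil$ and using $Y\le\uy$ gives the remaining claims.
\end{proof}

Next we bound the growth. Let $k(t,u)$ be the largest number of disjoint copies of the doubled word $WW$ in $G(t+2),\ldots,G(u)$, and put
\begin{align*}
T(t)&=\sum_{u\ge t}(u-t+1)(1-\delta)^{k(t,u)},\\
P(t)&=\sum_{u\ge t}\Big(\big|A(u:t)\big(\be(t)-\a(u-t)\bq(t)\big)\big|_1+\a|A(u:t)\bq(t)|_1\Big).
\end{align*}
Every moment of $(1-\delta)^{k(t,u)}$ decays exponentially in $u-t$, so all moments of $T(t)$ are finite. Also, $T(t)$ is independent of $Y(t)$, and the process $(T(t),Y(t))$ is stationary and ergodic.

\begin{lemma}\label{lem:upper}
We have $D+Q\le P\le T\,(D+Q)$ and
\begin{equation}\label{eq:P}
P(t+1)\le P(t)-D(t)-Q(t)+C\a(t)T(t)Z(t).
\end{equation}
Furthermore, the upper bounds of Theorem \ref{thm:div} hold.
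\end{lemma}
\begin{proof}
The first claim follows from the contraction along $W$. The quantity $P(t)$ is the sum of the present and future values that $D+Q$ would take if all gradients from time $t$ on were zero. The actual gradients at time $t$ add zero-sum arrays of norm at most $C\a(t)Z(t)$ to $\be(t+1)$ and $\a\bq(t+1)$. This gives \eqref{eq:P}.

By \eqref{eq:basic}, the quantity $m+P$ grows at step $t$ by a factor of at most $1+C\a(t)T(t)/Y(t)$, and $Z\le(m+P)/Y$. Fix $s\in(0,\gamma)$, so that $s<1$ and $\ln(1+x)\le x^s/s$. Lemma \ref{lem:gamma} and the Borel--Cantelli lemma give $\ln(1/Y(t))=O(\ln t)$. Hence, with probability 1,
\[
\ln Z(t)\le O(\ln t)+C_s\sum_{u<t}\a(u)^s\big(T(u)/Y(u)\big)^s .
\]
By the ergodic theorem, this is at most $(C_s'\a^s+o(1))t$ in case (a), with $C_s'$ deterministic. In case (b), summing over dyadic intervals gives $O(t^{1-as})$. Since $s<\gamma$ is arbitrary, the upper bounds follow.
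\end{proof}

We turn to the lower bounds. Let ${\cal F}_t$ be generated by the graphs up to time $t$ and the samples before time $t$. It determines $\bw(t)$, $y(t)$ and $\bq(t)$. The symbols $\EG_t$ and $\PG_t$ denote conditioning on ${\cal F}_t$ and on \emph{all} the graphs.

\begin{lemma}\label{lem:ball}
Let $\bv\in\R^d$ and $c_1,\ldots,c_n\in\R$ be determined by ${\cal F}_t$ and the graphs. Then
\[
\nu+\Big\|\bv-\sum_ic_i\bg_i(t)\Big\|\ge\zeta\Big(\nu+\|\bv\|+\sum_i|c_i|Z_i(t)\Big)
\]
for a random $\zeta\le1$ with $\PG_t(\zeta\le\eta)\le C\eta^\kappa$. In particular, $\EG_t[\ln^2\zeta]\le C$.
\end{lemma}
\begin{proof}
Let $S=\sum_i|c_i|Z_i(t)$. If $2LS\le\nu+\|\bv\|$, then \eqref{eq:basic} lets us take $\zeta=1/3$. Otherwise, some $i$ has $|c_i|Z_i(t)\ge c(\nu+\|\bv\|+S)>0$. Condition on the samples of the other nodes and apply Assumption \ref{as:noise} to node $i$.
\end{proof}

Put $r(t)=\a(t)Z(t)/m(t)$. By \eqref{eq:mean} and Lemma \ref{lem:ball}, $m(t)>0$ for all $t\ge1$ with probability 1, and
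\begin{equation}\label{eq:step}
\Big|\frac{m(t+1)}{m(t)}-1\Big|\le Lr(t),\qquad
\frac{m(t+1)}{m(t)}\ge\zeta_t\Big(1+\frac{r(t)}n\Big).
\end{equation}
We use the first relation when $r(t)\le1/(2L)$ and the second otherwise, to obtain
\begin{equation}\label{eq:drift}
\EG_t\ln\frac{m(t+1)}{m(t)}\ge\ln(1+r(t))-C\min\{r(t),1\}.
\end{equation}

We will cut time into cycles. For a cycle that starts at $t_0$, set
\[
\a=\a(t_0),\quad\lambda=\sqrt{\ln(1/\a)},\quad b=\lceil\lambda^6\rceil,\quad\psi=\a e^{\lambda/2},\quad R=D+b^2Q .
\]
From now on $\a$ is sufficiently small, which in case (b) means that $t_0$ is large. All $o(1)$ terms refer to $\a\to0$ and are uniform in the iterates. For each fixed $c>0$, note that $e^{c\lambda}=\a^{-o(1)}$ dominates every power of $b$. A cycle will last at most $2b$ steps. Over that time $\a(t)\in[\a/2,\a]$, and recomputing $b$ and $\psi$ would change them by factors $1+o(1)$ and leave $R$ unchanged.

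Call a time $t$ of the cycle \emph{calm} if $\uy(t)\ge\a e^\lambda$. Call $t$ \emph{good} if $\uy(t)\ge\delta$ and $R(t)\le\psi m(t)$, where $\psi$ is computed at time $t$. Finally, set
\[
\Theta=\a m+e^{-\lambda}R,\qquad X=R-\psi m/2 .
\]
By \eqref{eq:rec} and \eqref{eq:mean}, at all times of the cycle,
\begin{equation}\label{eq:R}
R(t+1)\le(1+b^{-2})R(t)+Cb^2\a Z(t),\qquad |m(t+1)-m(t)|\le L\a Z(t).
\end{equation}

\begin{lemma}\label{lem:calm}
Fix the graphs. Suppose that $0<u'-u\le b$ and that all times in $[u,u')$ are calm. Let $Z^*=\max_{u\le t<u'}Z(t)$. Then:

(a) $\a Z^*\le2\Theta(u)$;

(b) if $[u,u']$ is a round, $X(u')\le(1-\delta/4)X(u)$;

(c) $\PG_u\big(m(u')\le\eta\a Z^*\big)\le Cb\eta^\kappa$ for all $\eta>0$.
\end{lemma}
\begin{proof}
(a) At a calm time, \eqref{eq:basic} gives $\a Z\le\Theta$. Then \eqref{eq:R} gives $\Theta(t+1)\le(1+2b^{-2})\Theta(t)$.

(b) Without gradients, the round would multiply $R$ by at most $(1-\delta)(1+1/b)\le1-\delta/2$. By linearity, \eqref{eq:R} and part (a),
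\[
X(u')\le(1-\delta/2)R(u)-\psi m(u)/2+Cb^3\big(\a m(u)+e^{-\lambda}R(u)\big).
\]
It remains to note that $Cb^3e^{-\lambda}\le\delta/4$ and $Cb^3\a\le\delta\psi/8$.

(c) Fix $t\in[u,u')$, condition on ${\cal F}_t$, and choose $i$ with $Z_i(t)=Z(t)$. Fix all samples other than $\xi_i(t)$. Then $\bar\bw(u')$ is a function of $\bg_i(t)$. Compare two values of $\bg_i(t)$ that differ by $\bv$. The difference of the two trajectories obeys \eqref{eq:rec}. By the Lipschitz property, after time $t$ it also obeys \eqref{eq:basic} with $\nu=0$. At time $t+1$ its average has norm at least $\a\|\bv\|/(2n)$, and its value of $\Theta$ is at most $Cb^2e^{-\lambda}\a\|\bv\|$. By the argument of (a), its average moves by $o(\a\|\bv\|)$ between times $t+1$ and $u'$. So the two values of $\bar\bw(u')$ are at least $\a\|\bv\|/(4n)$ apart. Consequently, the values of $\bg_i(t)$ for which $m(u')\le\eta\a Z(t)$ lie in a ball of radius $8n\eta Z_i(t)$. Apply Assumption \ref{as:noise} and sum over $t$.
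\end{proof}

A \emph{recovery} starts at the end $\sigma$ of a round. It lasts for $J=\lceil\lambda^3\rceil$ further rounds or for $b$ steps, whichever is shorter. It is \emph{regular} if all $J$ rounds are completed and all its times are calm. This property depends only on the graphs.

\begin{lemma}\label{lem:rec}
Given ${\cal F}_\sigma$, a recovery is regular with probability at least $1-\a^{\gamma/2}$. If it is regular and ends at $t_1$, then
\[
\EG_\sigma\ln\frac{m(t_1)}{m(\sigma)}\ge-C\ln b,\qquad
\PG_\sigma(t_1\hbox{ is not good})\le\a^{\kappa/2}.
\]
\end{lemma}
\begin{proof}
Each round starts with weights at least $\delta$. Hence the probability of an irregular recovery is at most $JH(\a e^\lambda/\delta)+CJe^{-cb/J}\le\a^{\gamma/2}$.

Suppose it is regular, and let $Z^*=\max_{\sigma\le t<t_1}Z(t)$. Then $m(\sigma)/m(t_1)\le1+Lb\a Z^*/m(t_1)$. Integrating the tail bound of Lemma \ref{lem:calm}(c) gives the first inequality.

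Let $\sigma'$ be the end of the first round of the recovery. When $\beta=1$, \eqref{eq:rec} gives
\[
\a\bq(t+1)=A(t+1)\bw(t)-\bw(t+1)-\a\bg(t).
\]
For either value of $\beta$, we thus have $X(\sigma')\le R(\sigma')\le Cb^2Z^*$. By Lemma \ref{lem:calm}(b), $X(t_1)\le(1-\delta/4)^{J-1}Cb^2Z^*\le\a^4Z^*$. By Lemma \ref{lem:calm}(c), $m(t_1)\ge\a^2Z^*$ except with probability $Cb\a^\kappa$. In that case $R(t_1)\le(\psi/2+\a^2)m(t_1)$, so $t_1$ is good.
\end{proof}

We now identify the start of an episode. Call a nonempty set $S$ of nodes \emph{drainable} if there is a graph in ${\cal G}$ in which no edge enters $S$ and every node of $S$ has a path leaving $S$. Repeating that graph $n$ times multiplies the total weight $y_S$ of $S$ by at most $1-n^{-n}$. Let $\tau$ be the first time from $t_0$ on at which some drainable set has weight at most $n^n\a e^\lambda$. Let $[t_0,\sigma]$ be the round started at $t_0$. We say that an \emph{episode} occurs if $\tau<\sigma$.

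\begin{lemma}\label{lem:trigger}
If $\uy(t_0)\ge\delta$, then all times in $[t_0,\tau]$ are calm, and $\P(\tau<\sigma\mid{\cal F}_{t_0})=\a^{\gamma+o(1)}$.
\end{lemma}
\begin{proof}
Fix $t\in[t_0,\tau]$ and a node $i$. Put $S_t=\{i\}$, and let $S_{s-1}\supseteq S_s$ be the set of in-neighbors of $S_s$ in $G(s)$. Then $y_{S_s}(s)\ge y_{S_{s-1}}(s-1)/n$, and the two weights are equal if no edge enters or leaves $S_s$. There are at most $n-1$ steps at which an edge enters.

Go back in time until reaching $t_0$, or until meeting a step $s$ at which an edge leaves $S_s$ and none enters. In the first case, $y_i(t)\ge n^{-n}\delta$. In the second, the nodes of $S_s$ with a path out of $S_s$ form a drainable set. Since $s-1<\tau$, we get $y_i(t)\ge n^{-n}y_{S_s}(s-1)\ge\a e^\lambda$. Either way, $t$ is calm.

Since $\delta\1\le y(t_0)\le n\1$, the probability of an episode lies between $H(\a/n)$ and $H(n^n\a e^\lambda/\delta)$. Lemma \ref{lem:gamma} completes the proof.
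\end{proof}

Our next aim is to express the size of an episode through the graphs alone. Solving \eqref{eq:rec} from time $\tau$ gives
\begin{equation}\label{eq:duhamel}
\bw(t)=A(t:\tau)\big(\bw(\tau)-\a\cdot(t-\tau)\bq(\tau)\big)-\sum_{s=\tau}^{t-1}\a(s)\Phi(t,s)\bg(s),
\end{equation}
where
\[
\Phi(t,s)=A(t:s+1)\big[A(s+1)+\beta(t-s-1)(A(s+1)-I)\big].
\]
This matrix depends only on the word $G(s+1),\ldots,G(t)$. Its entries are integer multiples of $(n!)^{-(t-s)}$ and have modulus at most $t-s$. Also, $\Phi(s+1,s)=A(s+1)$ has a positive diagonal.

A \emph{point} is a pair $(s,i)$ of a time and a node, and its \emph{depth} is $\ln(\a/y_i(s))$. We say that $(s,i)$ \emph{feeds} $(t,j)$ if $s<t$ and $\Phi_{ji}(t,s)\ne0$. A \emph{chain} is a sequence of points that starts at time $\tau$ and in which each point feeds the next. Its \emph{gain} is the sum of the depths of all points but the first. Let $\Gamma(t)\ge0$ be the largest gain of a chain that ends by time $t$. We will use the following fact:
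\begin{equation}\label{eq:attach}
\hbox{every point $(s,j)$ with $s>\tau$ and positive depth is fed by a point at time $\tau$.}
\end{equation}
For $\beta=0$, the diagonal of $\Phi(s,\tau)$ is positive. For $\beta=1$, note that $k=s-\tau\ge\lambda/\ln n$, because $\tau$ is calm. As ${\cal G}$ is finite, $1-1/k$ is then not an eigenvalue of $A(\tau+1)$. The bracket in the definition of $\Phi(s,\tau)$ is therefore invertible, and no row of $\Phi(s,\tau)$ vanishes.

\begin{lemma}\label{lem:chain}
There is a constant $C_1$ with the following properties. Let $t_0$ be good, let $m_0=m(t_0)$, and suppose that $\tau\le t_0+b$ and $\tau\le t\le\tau+b$. Then:

(a) $\ln(Z(t)/m_0)\le\Gamma(t)+C_1(t-\tau+1)$;

(b) if a chain with gain $\Gamma'$ ends at time $t$, then $\EG_{t_0}\ln(Z(t)/m_0)\ge\Gamma'-C_1(t-\tau+1)$.
\end{lemma}
\begin{proof}
We have $\Theta(t_0)\le2\a m_0$. Lemma \ref{lem:calm}(a) and \eqref{eq:R} give $Z\le4m_0$ on $[t_0,\tau)$, as well as $m(\tau)=(1+o(1))m_0$ and $R(\tau)\le2\psi m_0$. Since $\tau$ is calm, $\|\bz_i(\tau)-\bar\bw(\tau)\|\le2e^{-\lambda/2}m_0$. Thus
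\begin{equation}\label{eq:seed}
m_0/2\le Z_i(\tau)\le2m_0\qquad\hbox{for all }i.
\end{equation}

(a) Divide row $j$ of \eqref{eq:duhamel} by $y_j(t)$. The term with $\bw(\tau)$ becomes a convex combination of the $\bz_i(\tau)$. The term with $\bq(\tau)$ has norm at most $(t-\tau)n^{t-\tau}m_0$. Hence
\[
Z_j(t)\le C^{t-\tau+1}m_0+\frac{L\a}{y_j(t)}\sum(t-s)Z_i(s),
\]
where the sum is over the points $(s,i)$ with $s\ge\tau$ that feed $(t,j)$. Iterating, we get a sum over at most $(n+1)^{t-\tau}$ sequences of points, each point feeding the next. A sequence contributes at most $C^{t-\tau+1}m_0e^{\Gamma'}$, where $\Gamma'$ is the sum of the depths of its points after the first. If none of these depths is positive, then $\Gamma'\le0$. Otherwise, discard everything before the first of these points that has positive depth, and use \eqref{eq:attach}. This produces a chain with gain at least $\Gamma'$. In both cases $\Gamma'\le\Gamma(t)$.

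(b) Suppose that $(s,i)$ feeds $(s',j)$. Write $\bz_j(s')$ by \eqref{eq:duhamel}, and add the gradient terms of times $s,\ldots,s'-1$ one time step after another. Lemma \ref{lem:ball} applies to each addition. In its lower bound, keep the term of node $i$ at the first addition, and the term $\nu+\|\bv\|$ at the later ones. Since $\a(s)|\Phi_{ji}(s',s)|\ge(\a/2)(n!)^{-(s'-s)}$, we obtain
\[
\EG_{t_0}\ln Z_j(s')\ge\EG_{t_0}\ln Z_i(s)+\ln\frac{\a}{y_j(s')}-C(s'-s).
\]
Sum along the chain and use \eqref{eq:seed}.
\end{proof}

Since $\a=e^{-\lambda^2}$, an episode can move $\bar\bw$ by an amount comparable to $m_0$ once its gain approaches $\lambda^2$. The next lemma is the heart of the proof. In it, $\P_\tau$ denotes probability given the graphs up to time $\tau$, on the event $\tau<\sigma$.

\begin{lemma}\label{lem:surgery}
Let $\uy(t_0)\ge\delta$. There are constants $K,C_2$ such that, with $N=\lceil K\lambda\rceil$, the following hold.

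(a) $\P_\tau(\Gamma(\tau+N)\ge\lambda^2)\ge e^{-C_2\lambda}\ge\P_\tau(\sigma\ge\tau+N)$.

(b) For each constant $M>0$ there is a $c>0$ such that, for small $\a$, the events
\[
{\cal D}=\{\Gamma(\tau+N)\ge\lambda^2-M\lambda\},\qquad
{\cal D}'=\{\Gamma(\tau+2N)\ge\lambda^2+3M\lambda\}
\]
satisfy $\P_\tau({\cal D}')\ge c\,\P_\tau({\cal D})$.
\end{lemma}
\begin{proof}
(a) Let $S$ be a drainable set that triggers $\tau$, and let $j\in S$. Suppose that its draining graph occurs $2\ell$ times in a row, where $\ell=\lceil C\lambda\rceil$. If $C\ge1$ is large, the points $(\tau+\ell,j),\ldots,(\tau+2\ell,j)$ all have depth at least $\lambda$. By \eqref{eq:attach}, they extend to a chain with gain at least $\lambda^2$. This event has probability at least $\pi^{2\ell}\ge e^{-C_2\lambda}$. Now choose $K$ so large that $N\ge2\ell$ and the second inequality holds.

(b) We first show that, on ${\cal D}$, a chain of largest gain has many deep points. Its gain is at least $\lambda^2/2$. It has at most $N$ points after the first, and each has depth at most $N\ln n$. Call a point \emph{deep} if its depth is at least $\lambda^2/(4N)$. The other points contribute at most $\lambda^2/4$. Since $N\le2K\lambda$, there are at least $c_1N$ deep points, where $c_1=1/(16K^2\ln n)$.

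Next, call a step $s\in(\tau,\tau+N]$ \emph{tame} if $y(s)\le K_1y(s-1)$ entrywise. We claim that, for a large constant $K_1$, at most $c_1N/2$ steps fail to be tame. For a node $j$, let
\[
B_j(s)=\max\{y_i(\tau):[A(s:\tau)]_{ji}>0\}.
\]
This function is nondecreasing and takes at most $n$ values, and $n^{-N}B_j(s)\le y_j(s)\le nB_j(s)$. On an interval where $B_j$ is constant, $\ln y_j$ stays in a range of length $(N+1)\ln n$ and falls by at most $\ln n$ per step. Its increases on that interval therefore total at most $3N\ln n$. So at most $n^2(1+3N\ln n/\ln K_1)$ steps are not tame, which proves the claim.

Thus each word $G(\tau+1),\ldots,G(\tau+N)$ in ${\cal D}$ has at least $c_1N/2$ tame steps $s$ at which its chosen chain has a deep point $(s,i)$. Take such a step. For every edge $j\to j'$ of $G(s)$,
\[
y_j(s-1)/n\le y_{j'}(s)\le K_1y_{j'}(s-1).
\]
Hence $y_j(s-1)\le(nK_1)^ny_{j'}(s-1)$ whenever $G(s)$ has a path from $j$ to $j'$. It follows that
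\begin{equation}\label{eq:stutter}
A(s)^\ell y(s-1)\le K_2\,y(s)\quad\hbox{for all }\ell\ge1,\qquad K_2=n^2(nK_1)^n .
\end{equation}
It is essential that $K_2$ does not depend on $\ell$.

Now insert $k\le N$ extra copies of $G(s)$ right after step $s$. By \eqref{eq:stutter}, the weights at the inserted steps are at most $K_2y(s)$. All later weights are then at most $K_2$ times their values in the original word. Insert the points $(s+1,i),\ldots,(s+k,i)$ into the chain, and delay its later points by $k$. The result is a chain for the new word, because the words spanned by the old links are unchanged. Its gain is at least
\[
\lambda^2-M\lambda+\frac{k\lambda^2}{4N}-2N\ln K_2
\ \ge\ \lambda^2+\Big(\frac{k}{8K}-M-4K\ln K_2\Big)\lambda .
\]
For a sufficiently large \emph{constant} $k$, the new word therefore forces ${\cal D}'$.

The new word is at least $\pi^k$ times as likely as the old one. Together with $s$ it determines the old word, so it arises from at most $N$ pairs of a word and a step. Summing over all pairs gives $N\,\P_\tau({\cal D}')\ge\pi^k(c_1N/2)\P_\tau({\cal D})$.
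\end{proof}

We fix $M$ so large that
\begin{equation}\label{eq:M}
C_1(N+1)\le(M-C_2-1)\lambda .
\end{equation}
We can now define the end $t_1$ of the cycle that starts at $t_0$. If $\sigma>t_0+b$, let $t_1=t_0+b$. If $\sigma\le t_0+b$, the time $t_0$ is good, and no episode occurs, let $t_1=\sigma$. In all other cases, start a recovery at $\sigma$ and let $t_1$ be its end. Put
\[
V(t)=\ln m(t)-b^2\,1\{t\hbox{ is not good}\},\qquad\Delta=\min\{V(t_1)-V(t_0),\,b^3\},
\]
where the number $b$ in $V(t)$ is computed at time $t$.

\begin{lemma}\label{lem:cycle}
The conditional mean $\bar\Delta=\E[\Delta\mid{\cal F}_{t_0}]$ satisfies $\bar\Delta\ge\a^{\gamma+o(1)}$ and $\E[\Delta^2\mid{\cal F}_{t_0}]\le\a^{-o(1)}\bar\Delta$.
\end{lemma}
\begin{proof}
Let $m_0=m(t_0)$ and $\Xi=\sum_{t=t_0}^{t_0+2b-1}\ln(1/\zeta_t)$. By \eqref{eq:step}, $\ln m$ falls by at most $\Xi$ over any part of the cycle, and $\EG_{t_0}\Xi^2\le Cb^2$. In particular, $\EG_{t_0}\Delta^2\le Cb^6$ for every graph sequence.

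If $t_0$ is not good, then $\Delta\ge b^2-\Xi-2b^2\,1\{t_1\hbox{ is not good}\}$. By Lemma \ref{lem:rec}, $t_1$ is good with probability $1-o(1)$. So $\bar\Delta\ge b^2/2$, and both claims hold.

Let $t_0$ be good. During the cycle, $\uy\ge\delta n^{-2b}$. By \eqref{eq:basic} and \eqref{eq:R}, $m+R$ grows by a factor of at most $C^b$ per step. Hence $V(t_1)-V(t_0)\le Cb^2$, and the truncation in $\Delta$ is inactive. The event $\sigma>t_0+b$ has probability at most $Ce^{-cb}$, which is smaller than every power of $\a$. We consider the two cases with $\sigma\le t_0+b$.

If no episode occurs, the round is calm. Lemma \ref{lem:calm} gives $|m(\sigma)-m_0|\le Cb\a m_0$ and $X(\sigma)\le(1-\delta/4)\psi m_0/2$. Then $R(\sigma)\le(1-\delta/9)\psi m(\sigma)$, so $\sigma$ is good and $|\Delta|\le Cb\a$.

Suppose that an episode occurs. Let $\rho$ be the first $t\ge\tau$ with $\Gamma(t)\ge\lambda^2-M\lambda$, or $\tau+N$ if that is earlier. This is a stopping time for the graphs. By Lemma \ref{lem:surgery}(a) and the tail bound for rounds,
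\begin{equation}\label{eq:rho}
e^{-C_2\lambda}\le\P_\tau({\cal D}),\qquad\P_\tau(\rho\le\sigma)\le2\P_\tau({\cal D}),\qquad
\E_\tau(\sigma-\rho)^+\le C\,\P_\tau({\cal D}).
\end{equation}
Lemma \ref{lem:chain}(a), Eq.~\eqref{eq:M}, and the bound $Z\le4m_0$ before $\tau$ show that
\begin{equation}\label{eq:small}
\a Z(t)\le e^{-(C_2+1)\lambda}m_0\qquad\hbox{for }t_0\le t<\rho .
\end{equation}
Thus $m(t)=(1+o(1))m_0$ up to time $\rho$, and $\sum_{t_0\le t<\rho}r(t)\le e^{-C_2\lambda}$. Summing \eqref{eq:drift} gives
\begin{equation}\label{eq:sum}
\EG_{t_0}\ln\frac{m(\sigma)}{m_0}\ge\EG_{t_0}\sum_{t=t_0}^{\sigma-1}\ln(1+r(t))-Ce^{-C_2\lambda}-C(\sigma-\rho)^+ .
\end{equation}

On ${\cal D}'$, take a chain with gain at least $\lambda^2+3M\lambda$. We may assume that its last point, at a time $t^*\le\tau+2N$, has positive depth. Then $t^*<\sigma$, because all weights exceed $\delta n^{-2N}>\a$ from time $\sigma$ to time $\tau+2N$. By \eqref{eq:step},
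\[
\frac{\a(t^*)Z(t^*)}{m_0}=r(t^*)\frac{m(t^*)}{m_0}\le\prod_{t=t_0}^{t^*}(1+r(t))^L .
\]
By Lemma \ref{lem:chain}(b) and \eqref{eq:M}, the logarithm of the left side has $\EG_{t_0}$-mean at least $M\lambda-\ln2$. Hence the first term on the right of \eqref{eq:sum} is at least $c\lambda\,1\{{\cal D}'\}$.

It remains to account for the recovery. If it is regular, Lemma \ref{lem:rec} bounds the expected loss in $\ln m$ by $C\ln b$ and the expected penalty in $V$ by $2b^2\a^{\kappa/2}$. If moreover $\sigma<\rho$, then \eqref{eq:R} and \eqref{eq:small} give $b\Theta(\sigma)\le e^{-C_2\lambda}m_0$. Lemma \ref{lem:calm}(a) then improves the bound on the loss to $Ce^{-C_2\lambda}$. An irregular recovery costs at most $Cb^2$ in expectation. Altogether,
\[
\EG_{t_0}\Delta\ge c\lambda\,1\{{\cal D}'\}-C(\sigma-\rho)^+-C(\ln b)\,1\{\rho\le\sigma\}
-Cb^2\,1\{\hbox{irregular}\}-Ce^{-C_2\lambda}.
\]
The right side depends only on the graphs, is defined whenever $\tau<\sigma$, and is at most $c\lambda$. By Lemmas \ref{lem:rec} and \ref{lem:surgery}(b) and by \eqref{eq:rho}, its $\P_\tau$-mean is at least
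\[
(c\lambda-C\ln b)\,\P_\tau({\cal D})\ge e^{-C_2\lambda}.
\]

We combine the cases, use Lemma \ref{lem:trigger}, and allow for the event $\sigma>t_0+b$. The result is
\begin{align*}
\bar\Delta&\ge\a^{\gamma+o(1)}e^{-C_2\lambda}-Cb\a-Cb^3e^{-cb},\\
\E[\Delta^2\mid{\cal F}_{t_0}]&\le Cb^6\big(\a^{\gamma+o(1)}+e^{-cb}\big)+Cb^2\a^2 .
\end{align*}
Since $\gamma<1$, both right sides are of the form $\a^{\gamma+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:div}]
Only the lower bounds remain. Run consecutive cycles, starting at time $1$ in case (a) and at a large deterministic time in case (b). Let the $k$th cycle start at $t_k$, with increment $\Delta_k$ and conditional mean $\bar\Delta_k$. Put $\Sigma_k=\sum_{j\le k}\bar\Delta_j$. A cycle has at most $2b$ steps. By Lemma \ref{lem:cycle}, we therefore have $\Sigma_k\ge(t_k-1)\a^{\gamma+o(1)}$ in case (a), and $\Sigma_k\ge t_k^{1-a\gamma-o(1)}$ in case (b).

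In both cases, $\E[\Delta_k^2\mid{\cal F}_{t_k}]\le\bar\Delta_k\Sigma_k^{1/2}$ for large $k$. Since $\sum_k\bar\Delta_k\Sigma_k^{-3/2}<\infty$, the martingale $\sum_k(\Delta_k-\bar\Delta_k)/\Sigma_k$ converges with probability 1. Kronecker's lemma gives $\sum_{j\le k}\Delta_j\sim\Sigma_k$. As $\ln m\ge V$, the claimed lower bounds hold for $\ln m$ along the times $t_k$.

We finally pass to all times and all nodes. If $i\to j$ is an edge of $G(t+1)$, Lemma \ref{lem:ball} gives $Z_j(t+1)\ge\zeta\a(t)Z_i(t)/n^2$. By the Borel--Cantelli lemma, for all large $t$ these variables $\zeta$ exceed $t^{-2/\kappa}$, and the interval $(t-\ln^2t,t]$ contains a copy of $W$. Let $t_k$ be the last start of a cycle before $t-\ln^2t$. Some node $i$ has $Z_i(t_k)\ge m(t_k)$. It reaches every node $j$ at time $t$ along edges of $G(t_k+1),\ldots,G(t)$. Hence
\[
\ln Z_j(t)\ge\ln m(t_k)-(\ln t)^{O(1)},\qquad t-t_k\le(\ln t)^{O(1)},
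\]
and the theorem follows.
\end{proof}

\section{Proof of Theorem \ref{thm:conv}}\label{sec:p2}
We add a small multiple of $P$ to the distance of the average from the minimizer. The sum contracts on average unless $\a T/Y$ is large. When $\gamma>1$, the exceptional steps contribute only $o(\a)$ to its growth rate.

\begin{proof}[Proof of Theorem \ref{thm:conv}]
We keep the normalization of Section \ref{sec:p1}. Neither Lemma \ref{lem:gamma} nor the inequalities for $P$ in Lemma \ref{lem:upper} used Assumption \ref{as:noise} or the condition $\gamma<1$.

Consider case (i). For $\a\le1/L$, the map $\bu\mapsto\bu-(\a/n)\sum_i\bg_i(\bu,\xi_i(t))$ is $(1-\mu\a)$-Lipschitz, and its value at the origin has norm at most $L\a\nu$. Therefore
\[
\|\bar\bw(t+1)\|\le(1-\mu\a)\|\bar\bw(t)\|+L\a D(t)/Y(t)+L\a\nu .
\]
Let $U=\|\bar\bw\|+\e P$ with $0<\e\le1$. Adding $\e$ times \eqref{eq:P} and using \eqref{eq:basic}, we get
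\[
U(t+1)\le U-\mu\a\|\bar\bw\|-\e(D+Q)+\theta D+C\e\a TU+C\a T\nu .
\]
Here the right side is evaluated at time $t$, and $\theta=C\a T/Y$ with $C\ge\mu$. If $\theta\le\e/2$, then $\e(D+Q)-\theta D\ge\e P/(2T)\ge\mu\a\e P$. If $\theta>\e/2$, we use $D\le U/\e$ and $\mu\a\le\theta/\e$. In both cases,
\begin{equation}\label{eq:U}
U(t+1)\le e^{\chi(t)}U(t)+C\a T(t)\nu,\qquad
\chi=-\mu\a+C\e\a T+\frac{2\theta}{\e}\,1\Big\{\frac{2\theta}{\e}>1\Big\}.
\end{equation}
Take $s\in(1,\gamma)$. By Lemma \ref{lem:gamma}, the last term of $\chi$ has mean at most $\E(2\theta/\e)^s\le C(\a/\e)^s$. Choose $\e=\a^\eta$, where $\eta>0$ and $(1-\eta)s>1$. Then $\E\chi\le-(\mu-o(1))\a$.

The process $\chi$ is stationary and ergodic, and $\|\bz_i\|\le U/(\e Y)$. If $\nu=0$, the rate follows from the ergodic theorem and the bound $\ln(1/Y(t))=O(\ln t)$. In general, \eqref{eq:U} bounds $U(t+1)$ by a term that tends to zero plus
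\[
C\a\nu\sum_{u=-\infty}^{t}T(u)\exp\big(\chi(u+1)+\cdots+\chi(t)\big).
\]
This series is stationary in $t$. It is finite with probability 1, because $\E\chi<0$ and $\E T<\infty$. Boundedness in probability follows.

In case (ii), the matrices remain column stochastic, and induction gives $\uy(t)\ge\sqrt\a/n$. Suppose that $\sqrt\a\le\delta^2$, and consider a copy of $WW$ in the original graph sequence. At its start, some node has weight at least $1$. Every node reached from this one keeps a weight of at least $\delta^2$ until the copy ends, and so does transmit. All nodes are reached during the first $W$. Hence the second $W$ is executed without deletions, and the inequalities for $P$ in Lemma \ref{lem:upper} remain valid. The argument for (i) now applies with $Y=\sqrt\a/n$, $s=4$ and $\e=\a^{1/8}$, since $\E(2\theta/\e)^4\le C\a^{3/2}$.
\end{proof}

\section{Proof of Theorem \ref{thm:nets}}\label{sec:p3}
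Upper bounds on $\gamma$ come from a single node that receives nothing for a long time. In a half-duplex network, counting edges shows that some node is always at sufficient risk of this.

\begin{proof}[Proof of Theorem \ref{thm:nets}]
Let $I_i$ be the number of messages that node $i$ receives from other nodes in one step. Put $\phi_i(s)=\E[d_i^s\,1\{I_i=0\}]$. When $I_i=0$, the weight of $i$ is divided by $d_i$. Thus
\[
\E[y_i(t)^{-s}]\ge\phi_i(s)\,\E[y_i(t-1)^{-s}]+n^{-s}\P(I_i\ge1).
\]
The last term is positive by Assumption \ref{as:graph}. If $\phi_i(s)\ge1$, these moments are unbounded, and Lemma \ref{lem:gamma} gives $\gamma\le s$.

(a) A node that receives has $d_i=1$, so $\phi_i(1)=\E d_i-\P(I_i\ge1)$. Since $\sum_i(d_i-1)=\sum_iI_i$,
\[
\sum_i(\phi_i(1)-1)=\sum_i\E(I_i-1)^+\ge0 .
\]
Hence some $\phi_i(1)\ge1$, and $\gamma\le1$. If some $\phi_i(1)>1$, continuity in $s$ gives $\gamma<1$. Otherwise every $\phi_i(1)$ equals $1$. This forces $I_i\le1$ and $\E(d_i-1)=\E I_i$ for all $i$.

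(b) Let $\omega=(1-\frac1{n-1})^{n-1}<1/e$. Then $\phi_i(s)=2^s\omega$, so $\gamma\le\log_2(1/\omega)$. For the converse, let $S_k=\{j:[A(t:t-k)]_{ij}>0\}$. If $|S_k|=\ell<n$, then $S_{k+1}=S_k$ with conditional probability
\[
\Big(1-\frac{\ell}{n-1}\Big)^{n-\ell}\le\Big(1-\frac1{n-1}\Big)^{\ell(n-\ell)}\le\omega .
\]
Therefore $\P(|S_k|<n)\le Ck^n\omega^k$ for $k\ge1$. All positive entries of the matrices $A(t)$ equal $1/2$, so $y_i(t)\ge2^{-k}$ whenever $|S_k|=n$ or $k\ge t$. It follows that $\gamma\ge\log_2(1/\omega)$.
\end{proof}

\section{Conclusion}\label{sec:concl}
On independent random graphs, the stability of gradient-push and Push-DIGing at small stepsizes changes at $\gamma=1$. Above this value they are stable, and they converge geometrically when the noise floor $\nu$ is zero. Below it, under nondegenerate noise, every node diverges at the exponential rate $\a^{\gamma+o(1)}$. All half-duplex networks that are not exactly balanced fall on the unstable side. Withholding transmissions at small weights removes the instability.

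Our results do not decide the critical case $\gamma=1$. The divergence proof also relies on Assumption \ref{as:noise}, which excludes exact gradients and purely additive bounded noise. The assumption serves only to limit cancellations. We expect that the randomness of the graphs can play the same role, but we have not proved this. Finally, we have not quantified how small the stepsize must be in terms of $n$, which is needed to tell how soon the instability appears in a large network.

\end{document}
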